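\documentclass[twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{tr}\,}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Quantum learning enabled by noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A noisy oracle is normally a worse source of information than a perfect one. We show that for a quantum learner it can be a far better one. We consider learning a Boolean function from a quantum example oracle built out of an unknown reversible circuit with $s$ gates. If the gates are perfect, this is intractable for classical and quantum learners alike, assuming quantum-secure one-way functions. If they dephase at an inverse-polynomial rate below $s^{-1-c}$, for any $c>0$, then every such circuit can be PAC learned in polynomial time, at any depth and under any input distribution. The learner needs only swap tests on pairs of examples and classical post-processing. The corresponding classical oracle is unaffected by the noise, so the classical problem stays intractable. A similar separation holds for depolarizing noise in ordinary compute--uncompute circuits with uniform inputs. With superposition queries, the learner is efficient for all dephasing rates between $s^{-O(1)}$ and $O(\log s)/s$, and this window is optimal at both ends.
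\end{abstract}

\maketitle

\section{Introduction}

The study of noisy quantum learning has mostly asked how much of an ideal algorithm can be saved. Cross, Smith, and Smolin \cite{css} found that parity functions remain easy to learn from depolarized quantum examples, although the corresponding classical problem appears to become hard. Their separation has been tested in hardware \cite{riste} and extended to learning with errors \cite{gkz}. Some other quantum advantages are now known to survive noise \cite{cchl,shen}, and some to be destroyed by it \cite{regev,cgk}. In all of this work the quantum learner would still prefer a perfect oracle. For noise at the oracle's output it could not be otherwise, since a learner with perfect examples can add the noise itself. Cross \emph{et al.} accordingly describe their effect as a classical slow-down. Here we show that noise \emph{inside} the oracle can cause a true quantum speed-up, and that it does so for every efficiently computable function.

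We consider the class of all polynomial-size circuits. Ideal quantum examples are known to help only with very restricted circuits. They allow DNF formulas to be learned in polynomial time \cite{bj} and depth-three circuits in quasi-polynomial time \cite{adgo}, under the uniform distribution, but cryptography rules out an efficient learner for general circuits \cite{valiant,zhandry,ags}. An actual oracle, however, is a sequence of gates, and the qubits that hold its intermediate results decohere. We assume that the learner sees none of these qubits, does not know the layout of the circuit, and has no control over the faults.

We prove that weak dephasing of the gates makes the whole class learnable in polynomial time from random quantum examples (Theorem~\ref{thm:deph}). The noise may be so weak that the examples have fidelity $1-s^{-100}$ with the ideal ones, where $s$ is the number of gates. It is invisible to a classical learner, so coherence and decoherence are both needed. We obtain a similar result for depolarizing noise (Theorem~\ref{thm:depol}). For superposition queries we find the full range of dephasing rates at which efficient learning is possible (Theorem~\ref{thm:window}). Constant rates lie outside this range.

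The mechanism is that a phase flip on an internal qubit writes the value of that qubit into the signs of the output state. This is a quantum relative of power analysis and fault attacks \cite{kocher,brier,bdl}, which usually recover a key from a known design. It was known that noisy pseudorandom states can be distinguished from Haar-random ones by their impurity \cite{haug}, but that test does not learn them. Classical learners have also been given partial access to internal wires. Circuits of logarithmic depth can be learned if values can be injected into chosen wires \cite{angluin}, and decision trees can be extracted from a linear representation of their intermediate computations \cite{boix}. Our learner receives only one noisy bit for each random pair of inputs, and the main difficulty is to keep its errors from growing exponentially with the depth.

Section~\ref{sec:def} sets up the model, and Section~\ref{sec:ideal} recalls why the noiseless problem is hard. Section~\ref{sec:kernel} gives the classical post-processing algorithm, which Section~\ref{sec:noise} applies to noisy oracles. Section~\ref{sec:conc} discusses what remains open.

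\section{Definitions}\label{sec:def}

Let $f:\{0,1\}^n\to\{0,1\}$, and let $\mu$ be an unknown distribution on its inputs. An ideal \emph{quantum membership oracle} maps $|x,b\rangle$ to $|x,b\oplus f(x)\rangle$. An ideal \emph{quantum example oracle} \cite{bj} outputs
\begin{equation}
|\psi\rangle=\sum_x\sqrt{\mu(x)}\,|x,f(x)\rangle .
\end{equation}
The first $n$ qubits are the query register and the last is the result qubit. Following \cite{css}, the \emph{corresponding classical oracle} of any quantum oracle is obtained by completely dephasing its inputs and outputs. To \emph{PAC learn} $f$ is to output, with probability at least $1-\delta$, a classical circuit $h$ with $\Pr_{x\sim\mu}[h(x)\ne f(x)]\le\epsilon$. Here $\epsilon,\delta\in(0,1/2)$, and $h$ need not resemble the circuit in the oracle.

An \emph{implementation} of $f$ is a sequence of $s\ge\max(n,2)$ gates acting on the query register, the result qubit, and some ancillas, which maps $|x,b,0\rangle$ to $|x,b\oplus f(x),0\rangle$. Each gate is an identity, NOT, CNOT, or Toffoli gate and has one target qubit. The ancillas are discarded at the end. The example oracle runs the implementation on $\sum_x\sqrt{\mu(x)}|x,0,0\rangle$. The $j$th \emph{wire} is the function
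\begin{equation}
w_j(x)=(-1)^{\text{value of the target after gate }j}
\end{equation}
in the fault-free run on $|x,0,0\rangle$.

After gate $j$, its target suffers a Pauli fault with probability $p_j\le1/4$, independently of all other gates. Noise on controls and idle qubits is modeled by inserting identity gates. Under \emph{dephasing noise} every fault is $Z$. Under \emph{depolarizing noise} it is equally likely to be $X$, $Y$, or $Z$. The learner knows $s$ and two numbers $p>0$ and $\lambda$ such that
\begin{equation}
\Pr[\text{$Z$ fault at gate }j]\ge p\ \text{ for all }j,\qquad \sum_jp_j\le\lambda .
\end{equation}
The gates and the individual rates are unknown. The learner's own operations are taken to be perfect.

A \emph{kernel} is a real positive semidefinite matrix $A(x,y)$ indexed by the support of $\mu$, and we write $\Tr A=\E_{x\sim\mu}A(x,x)$. Products and powers of kernels are entrywise, and are again kernels. For a function $u$, we write $u\prec A$ if $A(x,y)-u(x)u(y)$ is a kernel. If $A(x,y)=\langle\Phi(x),\Phi(y)\rangle$, this says that $u=\langle c,\Phi\rangle$ for some $\|c\|\le1$. We use the following consequences freely.
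\begin{enumerate}
\item The functions $u\prec A$ form a symmetric convex set, and they satisfy $u(x)^2\le A(x,x)$.
\item If $u\prec A$ and $v\prec B$, then $u+v\prec2(A+B)$ and $uv\prec AB$.
\item If $u\prec A+B$, then $u=a+d$ for some $a\prec A$ and $d\prec B$.
\end{enumerate}

\section{Learning from ideal queries}\label{sec:ideal}

We first recall why the noiseless problem is hard. All of our hardness statements, and none of our algorithms, assume that there are one-way functions secure against polynomial-size quantum circuits. They concern the uniform distribution and $\epsilon=\delta=1/4$, and \emph{intractable} means that no quantum learner runs in time $\poly(s)$.

Under this assumption there are pseudorandom functions secure against superposition queries \cite{hill,zhandry}. Take the key length to be a small power of $s$, and fix any $\ell$ with $\ell=\omega(\log s)$ and $\ell=O(\log^2s)$. We obtain a keyed function $\varphi$ of the first $\ell$ input bits that has a circuit of size $\sqrt s$. No quantum algorithm of size $\poly(s)$ can distinguish it from a random function of those bits.

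A learner for $\varphi$ would give such an algorithm \cite{valiant,ags}: run the learner and test its hypothesis on fresh inputs. Indeed, a fixed circuit agrees with a random function on more than $2/3$ of the inputs with probability $e^{-\Omega(2^\ell)}$, and there are only $2^{\poly(s)}$ possible hypotheses. Learning from ideal queries is therefore intractable. The same argument applies to any noisy oracle that can be efficiently \emph{simulated} from ideal queries to $\varphi$, without the key and with error $s^{-\omega(1)}$.

\section{Learning from a kernel}\label{sec:kernel}

Noise will give the learner access to a kernel in which every wire has some weight. In this section we show that such access is enough.

\begin{lemma}\label{lem}
There is a constant $C$ with the following property. Let $w_1,\dots,w_s$ be the wires of an unknown implementation of $f$, and let $0<\gamma\le1$. Let $K$ be a kernel with $K(x,x)\le1$ such that
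\begin{enumerate}
\item[(a)] $w_j\prec K/\gamma$ for every $j$, and
\item[(b)] $K=K_0+K_1$, where $K_0$ is a kernel of rank at most $m$ and $K_1$ is a kernel with $\Tr K_1\le\zeta:=(\gamma\epsilon/s)^C$.
\end{enumerate}
Suppose that we can draw inputs $x\sim\mu$ with labels that, given $x$, are wrong with probability at most $1/4$. Suppose also that, for functions $g,h$ bounded by one, we can estimate $\E_{x,y\sim\mu}[g(x)K(x,y)h(y)]$ to within $\xi$ with failure probability $\delta'$, using $\poly(1/\xi,\log(1/\delta'))$ steps and evaluations of $g$ and $h$. Then $f$ can be PAC learned in time $\poly(s,m,1/\gamma,1/\epsilon,\log(1/\delta))$.
\end{lemma}

The algorithm does not identify individual gates, since exponentially many Boolean functions may satisfy (a). It maintains a short vector of features in which all wires up to some point are nearly linear. At each stage it takes products of the features and keeps the directions that have weight in $K$. Building features by repeated multiplication and spectral truncation goes back at least to \cite{lss}. Done naively, it multiplies the error by a polynomial factor at every stage.

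We prevent this by carrying a second kernel $B$ that bounds the error of all wires at once. Inputs on which $B(x,x)$ is large can be recognized and set aside. On the remaining inputs the error is small pointwise, so a rounding polynomial squares it. Setting inputs aside is in the spirit of learning with abstention \cite{rivest} and of outlier removal \cite{dv}.

We now give the algorithm together with its proof. With an absolute constant $C_0\ge1$ fixed below, put
\begin{equation}
R=\frac{44s^2}{\gamma\epsilon},\qquad
\beta=\frac{\epsilon^2}{80C_0s(4R)^7},
\end{equation}
and
\begin{equation}\label{eq:tau}
\tau=C_0\beta^2(4R)^7=\frac{\beta\epsilon^2}{80s}.
\end{equation}
Choose $C$ large enough that $\zeta\le\gamma\tau$. Let $W_j$ consist of the constants $\pm1$, the inputs $(-1)^{x_i}$, and the wires $w_1,\dots,w_j$.

After stage $j$ the algorithm can evaluate a set $D$ of inputs, a feature map $\Phi$ of dimension at most $m+n+1$, and a kernel $B$. Both $\Phi$ and $B$ vanish outside $D$. On $D$, the first $n+1$ features are $1$ and the $(-1)^{x_i}$. The invariant is that $\mu(D)\ge1-j\epsilon/s$, that
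\begin{equation}\label{eq:inv1}
\|\Phi(x)\|^2\le R,\qquad B(x,x)\le\beta,
\end{equation}
and that every $w\in W_j$ can be written on $D$ as
\begin{equation}\label{eq:inv2}
w=\langle c,\Phi\rangle+d,\qquad\|c\|\le1,\quad d\prec B .
\end{equation}
The vectors $c$ and the errors $d$ are unknown. At $j=0$ we take $D$ to be all inputs, $\Phi$ to be just the $n+1$ initial features, and $B=0$. Stage $j+1$ has three steps.

\subsection{Multiplying and rounding}

Every $w\in W_{j+1}$ equals $P(z_1,z_2,z_3)$ for some $z_i\in W_j$, where
\begin{equation}
P(z)=z_1(1+z_2+z_3-z_2z_3)/2
\end{equation}
is the Toffoli gate in $\pm1$ notation. The other gates, and the old elements of $W_j$, are obtained by taking constant controls. Let $r(t)=(3t-t^3)/2$ and
\begin{equation}
Q(z)=P\big(r(z_1),r(z_2),r(z_3)\big).
\end{equation}
Since $r(\pm1)=\pm1$ and $r'(\pm1)=0$, the degree-nine polynomial $Q$ agrees with $P$ on $\{\pm1\}^3$ and has zero gradient there.

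Write $z_i=a_i+d_i$ on $D$ as in (\ref{eq:inv2}), with $a_i=\langle c_i,\Phi\rangle$. Define $u=Q(a_1,a_2,a_3)$ on $D$ and $u=0$ elsewhere. Padding monomials with the constant feature shows that, for $C_0$ large enough,
\begin{equation}
u=\langle c,\Psi\rangle,\qquad\Psi=C_0\Phi^{\otimes9},\quad\|c\|\le1 .
\end{equation}
The dimension of $\Psi$ is $N\le(m+n+1)^9$.

Next expand $w-u=Q(z)-Q(z-d)$. The part linear in $d$ vanishes. What remains is a fixed combination of monomials in the $z_i$ and $d_i$, each of degree at most nine and each with at least two factors $d_i$. Let $M(x,y)=2\langle\Phi(x),\Phi(y)\rangle+2B(x,y)$. On $D$ we have $d_i\prec B$, and each of $1$, $z_i$, $d_i$ is $\prec M$. Hence, for $C_0$ large enough,
\begin{equation}\label{eq:T}
w-u\prec T:=C_0B^2M^7\quad\text{on }D .
\end{equation}
By (\ref{eq:inv1}) and (\ref{eq:tau}), $T(x,x)\le\tau$. This is much smaller than the previous error bound $\beta$.

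\subsection{Compressing}

We must now reduce the dimension from $N$ back to $m$. Let $w$ be one of $w_1,\dots,w_{j+1}$. By (a) and (\ref{eq:T}),
\begin{equation}\label{eq:G}
u\prec G:=2K/\gamma+2T\quad\text{on }D .
\end{equation}
Let $\alpha=\tau/(10N)$ and $\Sigma=\E[\Psi\Psi^{\mathsf T}]$. Estimate $\Sigma$ to within $\alpha$ in operator norm and add $2\alpha I$. This gives a matrix $S$ with
\begin{equation}
\Sigma+\alpha I\preceq S\preceq\Sigma+3\alpha I .
\end{equation}
Put $v=S^{-1/2}\Psi$, so that $v$ vanishes outside $D$ and $\E[vv^{\mathsf T}]\preceq I$. For a kernel $H$, define the $N\times N$ matrix
\begin{equation}
J(H)=\E_{x,y}\big[v(x)H(x,y)v(y)^{\mathsf T}\big].
\end{equation}
It is positive semidefinite, and its rank is at most that of $H$. Its trace is at most $\Tr H$, because $\E[vv^{\mathsf T}]\preceq I$.

We can estimate $J(K)$ by hypothesis, and $J(T)$ by sampling. We thus obtain a matrix $J$ with
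\begin{equation}\label{eq:J}
2J(G)+6\alpha I\preceq J\preceq2J(G)+10\alpha I .
\end{equation}
We claim that $u\prec v(x)^{\mathsf T}Jv(y)$. Write $u=\langle q,v\rangle$, where
\begin{equation}
q=S^{1/2}c=\E[uv]+S^{-1/2}(S-\Sigma)c .
\end{equation}
By (\ref{eq:G}), the first term satisfies $\E[uv]\E[uv]^{\mathsf T}\preceq J(G)$. Since $0\preceq S-\Sigma\preceq S$, the second has squared norm at most $c^{\mathsf T}(S-\Sigma)c\le3\alpha$. Therefore $qq^{\mathsf T}\preceq2J(G)+6\alpha I\preceq J$, which proves the claim.

Split $J=LL^{\mathsf T}+J_1$, where $L$ has at most $m$ columns and $LL^{\mathsf T}$ carries the $m$ largest eigenvalues. On $D$, define
\begin{align}
\Phi'(x)&=\big(1,(-1)^{x_1},\dots,(-1)^{x_n},L^{\mathsf T}v(x)\big),\\
B'(x,y)&=2v(x)^{\mathsf T}J_1v(y)+2T(x,y).
\end{align}
By the claim, $u=\langle c',L^{\mathsf T}v\rangle+d'$ with $\|c'\|\le1$ and $d'\prec v(x)^{\mathsf T}J_1v(y)$. By (\ref{eq:T}), $d'+(w-u)\prec B'$. So (\ref{eq:inv2}) holds on $D$ for all of $w_1,\dots,w_{j+1}$, with $\Phi'$ and $B'$ in place of $\Phi$ and $B$. It holds trivially for the constants and inputs.

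\subsection{Discarding}

It remains to restore (\ref{eq:inv1}). Equation~(\ref{eq:J}) shows that the trace of $J$ is at most $4/\gamma+5\tau\le9/\gamma$. It also shows that $J$ is the sum of $4J(K_0)/\gamma$, which has rank at most $m$, and a positive semidefinite matrix of trace at most $4\zeta/\gamma+5\tau\le9\tau$. The $m$ largest eigenvalues of $J$ sum to at least the trace of $4J(K_0)/\gamma$, so the trace of $J_1$ is at most $9\tau$. Setting $\Phi'$ and $B'$ to zero outside $D$, and using $\E[vv^{\mathsf T}]\preceq I$ again, we find
\begin{equation}
\E\|\Phi'\|^2\le n+1+\frac9\gamma\le\frac{11s}{\gamma},\qquad\Tr B'\le20\tau .
\end{equation}
Keep in $D'$ those $x\in D$ for which the computed values of $\|\Phi'(x)\|^2$ and $B'(x,x)$ are at most $3R/4$ and $3\beta/4$. Allowing for arithmetic error, every kept input satisfies (\ref{eq:inv1}), and every discarded input has $\|\Phi'(x)\|^2>R/2$ or $B'(x,x)>\beta/2$. Markov's inequality gives
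\begin{equation}
\mu(D\setminus D')\le\frac{22s}{\gamma R}+\frac{40\tau}{\beta}\le\frac\epsilon s .
\end{equation}
Restricting functions and kernels to $D'$ preserves the relation $\prec$. This completes the stage.

The cost is polynomial. We obtain $\Phi'(x)$ from $\Phi(x)$, and $B'(x,y)$ from $\Phi(x)$, $\Phi(y)$, and the single number $B(x,y)$. Evaluation therefore takes one pass through the stages. All intermediate quantities are polynomially bounded, because of (\ref{eq:inv1}) and $S\succeq\alpha I$. Each stage amplifies arithmetic error by at most a polynomial factor, so polynomially many bits of precision suffice. Each of the $O(sN^2)$ matrix entries is needed only to inverse-polynomial accuracy. Using fresh data at each stage, all estimates succeed together with probability at least $1-\delta/2$.

\subsection{Predicting}

The function $w=(-1)^f$ is the final value of the result qubit, so it belongs to $W_s$. After stage $s$ we thus have $\mu(D)\ge1-\epsilon$, and some $\|c^*\|\le1$ satisfies $|w-\langle c^*,\Phi\rangle|\le\sqrt\beta\le\epsilon$ on $D$. Let $\chi=\pm1$ be the observed label. Minimize the convex loss
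\begin{equation}
\E\big[\mathbf 1_D(x)\,|\chi-\langle c,\Phi(x)\rangle|\big]
\end{equation}
over $\|c\|\le1$ to within $\epsilon$. The loss is $\sqrt R$-Lipschitz, so stochastic gradient descent does this in polynomial time with failure probability $\delta/2$ \cite{book}.

The label is wrong with probability at most $1/4$ given $x$. Hence, for any real $t$,
\begin{equation}
\tfrac12|w-t|\le\E\big[|\chi-t|-|\chi-w|\ \big|\ x\big]\le|w-t| .
\end{equation}
Comparing the computed $c$ with $c^*$ gives $\E[\mathbf 1_D|w-\langle c,\Phi\rangle|]\le4\epsilon$. The sign of $\langle c,\Phi\rangle$ therefore differs from $w$ with probability at most $5\epsilon$. Rescaling $\epsilon$ and increasing $C$ proves Lemma~\ref{lem}.

\section{Learning in the presence of noise}\label{sec:noise}

We now switch on the noise. We begin with dephasing, where the classical side is immediate, and then allow bit flips as well. Last, we ask how strong the noise may be.

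\subsection{Dephasing noise}

On a computational basis input, a $Z$ fault contributes only a global phase. The corresponding classical oracle is therefore exactly the ideal one, and classical learning is intractable by Section~\ref{sec:ideal}. The quantum learner is in a different position.

\begin{theorem}\label{thm:deph}
Consider any implementation of any $f$ with dephasing noise, and any distribution $\mu$. For each constant $c>0$, if $\lambda\le s^{-c}$, then $f$ can be PAC learned from the noisy quantum example oracle in time $\poly(s,1/p,1/\epsilon,\log(1/\delta))$. For arbitrary $\lambda$, time $s^{O(\lambda+\log(s/p\epsilon))}\poly(\log(1/\delta))$ suffices.
\end{theorem}

The learner takes two examples, performs a swap test \cite{swap} with outcome $\sigma=\pm1$, and then measures the two query registers to obtain $x$ and $y$. It repeats this, measures some further examples to obtain labels, and runs the algorithm of Section~\ref{sec:kernel}.

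To see why this works, note that faults at a set $E$ of gates produce the output
\begin{equation}
|\psi_E\rangle=\sum_x\sqrt{\mu(x)}\prod_{j\in E}w_j(x)\,|x,f(x)\rangle .
\end{equation}
The noisy example $\rho$ is the mixture of these states. It is a real matrix with three properties.
\begin{enumerate}
\item[(i)] Measuring the query register gives $x\sim\mu$.
\item[(ii)] With $F=e^{-2\lambda}$, we have $\rho\succeq F|\psi\rangle\langle\psi|$, and $\rho\succeq pF|\psi_{\{j\}}\rangle\langle\psi_{\{j\}}|$ for every $j$.
\item[(iii)] For every $k$, $\rho$ is a sum of real positive semidefinite matrices $\rho_0$ and $\rho_1$, where $\rho_0$ has rank at most $(16s)^k$ and $\rho_1$ has trace at most $\lambda^{k+1}/(k+1)!$.
\end{enumerate}
Property (ii) follows from $\prod_j(1-p_j)\ge e^{-2\lambda}$. For (iii), let $\rho_0$ collect the at most $(s+1)^k$ patterns with at most $k$ faults, and take a union bound over sets of $k+1$ faults. The rest of the proof uses only these properties and the accuracy of the labels.

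For real positive semidefinite matrices $\omega$ and $\omega'$, let
\begin{equation}
K_{\omega,\omega'}(x,y)=\frac{\sum_{b,b'}\omega(xb,yb')\,\omega'(xb,yb')}{\mu(x)\mu(y)} .
\end{equation}
This is a kernel by the Schur product theorem. It is bilinear, and hence monotone in each argument. Its rank is at most the product of the ranks of $\omega$ and $\omega'$. Put $K=K_{\rho,\rho}$. The swap test applies the projector $(I+\sigma\,\mathrm{SWAP})/2$ to $\rho\otimes\rho$, so by (i)
\begin{equation}
\Pr[x,y,\sigma]=\mu(x)\mu(y)\,\frac{1+\sigma K(x,y)}{2}.
\end{equation}
Thus $K(x,x)\le1$, and averaging $g(x)\sigma h(y)$ gives the estimates required by Lemma~\ref{lem}.

Substituting the two pure states of (ii) for $\omega$ and $\omega'$ gives the kernel $w_j(x)w_j(y)$. Condition (a) therefore holds with
\begin{equation}
\gamma=pF^2=pe^{-4\lambda}.
\end{equation}
For condition (b), take $K_0=K_{\rho_0,\rho_0}$, which has rank at most $m=(16s)^{2k}$, and $K_1=K_{\rho_0,\rho_1}+K_{\rho_1,\rho}$. Let a superscript $x$ denote the $2\times2$ diagonal block of a matrix at input $x$. Then
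\begin{equation}
\Tr K_1=\sum_x\frac{\Tr[(\rho_0^x+\rho^x)\rho_1^x]}{\mu(x)}\le\frac{2\lambda^{k+1}}{(k+1)!},
\end{equation}
because $\rho_0^x\preceq\rho^x\preceq\mu(x)I$.

It remains to choose $k$ so that this is at most $\zeta$. If $\lambda\le s^{-c}$, take $k=\lceil\log(2/\zeta)/(c\log s)\rceil$. Then $m\le s^{10k}\le s^{10}(2/\zeta)^{10/c}$, which is polynomial in $s$, $1/p$, and $1/\epsilon$. In general, the bound $(k+1)!\ge((k+1)/e)^{k+1}$ shows that $k=O(\lambda+\log(1/\zeta))$ suffices. The labels are always correct, so Lemma~\ref{lem} gives both claims of Theorem~\ref{thm:deph}.

\subsection{Depolarizing noise}

A bit flip can leave garbage in the ancillas, and so decohere the example much more than a phase flip does. We therefore restrict attention to the usual way of building an oracle \cite{bennett}. Start from a Boolean circuit with fan-in and fan-out at most two. Any circuit can be put in this form, at constant-factor cost, by inserting copy gates. Compute each gate into a fresh ancilla, add the output to the result qubit, and uncompute in reverse order. Identity gates may be inserted anywhere. We call such an implementation \emph{standard}.

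\begin{theorem}\label{thm:depol}
For standard implementations with depolarizing noise, $\lambda\le1/4$, and uniform $\mu$, the time bounds of Theorem~\ref{thm:deph} continue to hold. Learning from the corresponding classical oracle is intractable, even with membership queries.
\end{theorem}

Classically, bit flips are visible, but they can be masked by majority voting \cite{vn}. Let $t$ be an odd number close to $\log^2s$. A \emph{round} takes $t$ bits, distributes them with copy gates, and computes their majority $t$ times with separate subcircuits. A \emph{chain} is a sequence of $t$ rounds. Copy each of the $\ell$ inputs of $\varphi$ $t$ times and pass the copies through a chain. Feed the results to $t$ separate circuits for $\varphi$. Pass their outputs through one more chain, and return its first bit. The key enters through constant gates, so the layout does not depend on it.

Except with probability $s^{-\omega(1)}$ there are fewer than $t/10$ faults. Every chain then contains a fault-free round, whose outputs all agree. Suppose that at most $t/10$ inputs to some round differ from a value $z$. A fault in a copy gate corrupts only one input position, so every fault-free majority subcircuit of that round outputs $z$. The number of wrong outputs is thus at most the number of faults in the round.

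It follows that the input chains settle on a string $x'$ determined by the query and the faults, and that all but $t/10$ of the circuits for $\varphi$ return $\varphi(x')$. The fault-free round of the last chain then outputs $t$ copies of $\varphi(x')$. The answer is a function of this bit and the faults, and the uncomputation does not affect it. One ideal query therefore simulates the classical oracle, and Section~\ref{sec:ideal} applies.

The quantum learner is unchanged, and we need only check (i)--(iii) and the labels. Fix a pattern of faults. The query register is used only as a control, so it ends in the state $x\oplus e$ for a string $e$ that does not depend on $x$. The measured input is thus uniform and independent of the faults. This gives (i), and shows that the label is wrong with probability at most $\lambda\le1/4$ given the input. Up to a global phase the state is real. A lone $Z$ fault at gate $j$ still produces $|\psi_{\{j\}}\rangle$, which gives (ii).

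For (iii), note that each ancilla is toggled twice by the same function of its controls, and that no nontrivial gate targets those controls in between. The two toggles cancel unless a fault hits one of the controls. Each qubit controls at most two ancillas. After $k$ faults, then, at most $2k$ ancillas have final values that depend on $x$, and discarding the ancillas leaves a state of rank at most $4^k$. There are at most $(3s+1)^k$ patterns with at most $k$ faults, so $\rho_0$ has rank at most $(16s)^k$. This proves Theorem~\ref{thm:depol}.

\subsection{Stronger noise}

When faults are no longer rare, Theorem~\ref{thm:deph} gives only quasi-polynomial time. With a membership oracle we can do better, and can locate the point at which noise stops helping.

\begin{theorem}\label{thm:window}
Given samples from $\mu$ and a quantum membership oracle with dephasing noise, any implementation of $f$ can be PAC learned in time $\poly(s,1/p,e^\lambda,1/\epsilon,\log(1/\delta))$. In particular, if all gates dephase at the same rate $p$, learning takes polynomial time whenever
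\begin{equation}
s^{-O(1)}\le p\le O(\log s)/s .
\end{equation}
It is intractable if $p=s^{-\omega(1)}$ or $p=\omega(\log s)/s$.
\end{theorem}

For $x\ne y$, first obtain $f(x)$ and $f(y)$ by classical queries. Then query $(|x,0\rangle+|y,0\rangle)/\sqrt2$ and measure in the basis $(|x,f(x)\rangle\pm|y,f(y)\rangle)/\sqrt2$. The mean outcome is
\begin{equation}
\Lambda(x,y)=\prod_j\big(1-p_j+p_jw_j(x)w_j(y)\big).
\end{equation}
We can repeat this experiment on the same pair, and so estimate the logarithm of $\Lambda$. Put $\theta_j=-\frac12\ln(1-2p_j)$, which lies in $[p_j,2p_j]$. Then $\ln\Lambda=-\sum_j\theta_j(1-w_j(x)w_j(y))$, so that $\Lambda\ge e^{-4\lambda}$. Define
\begin{align}
K(x,y)&=1+\frac{\ln\Lambda(x,y)}{2\lambda}\nonumber\\
&=\Big(1-\sum_j\frac{\theta_j}{2\lambda}\Big)+\sum_j\frac{\theta_j}{2\lambda}\,w_j(x)w_j(y).
\end{align}
This is a kernel with unit diagonal and rank at most $s+1$. It satisfies (a) with $\gamma=p/(2\lambda)$, and (b) with $K_1=0$. To estimate an entry to within $\xi$ we need $\Lambda$ to within $O(\xi\lambda e^{-4\lambda})$, which takes $\poly(e^\lambda,1/p,1/\xi)$ queries. Lemma~\ref{lem} gives the time bound.

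If $p=s^{-\omega(1)}$, a query suffers a fault with negligible probability, so the ideal oracle simulates the noisy one.

Finally, suppose that $ps=\omega(\log s)$. Choose the input length $\ell$ of $\varphi$ so that also $\ell=o(ps)$. By the Gilbert--Varshamov bound there is a linear code of dimension $\ell$, length $10\ell$, and relative distance at least $1/4$. Let the implementation encode the first $\ell$ input bits into ancillas, apply $\lfloor s/(20\ell)\rfloor$ identity gates to each code bit, and undo the encoding. It then computes $\varphi$ in the standard way, and is padded to $s$ gates with identities on an unused ancilla.

For large $s$, two distinct $\ell$-bit inputs differ on at least $s/10$ of the idle wires. Their coherence is multiplied by at most $(1-2p)^{s/10}\le e^{-ps/5}$. The first part of the circuit is therefore within diamond distance $4^\ell e^{-ps/5}=s^{-\omega(1)}$ of a complete dephasing of those $\ell$ qubits. After that dephasing, every remaining fault is a global phase, except for a fault on the result qubit, which a simulator can apply itself. One classical query to $\varphi$ thus simulates the oracle, and Theorem~\ref{thm:window} follows. Both hardness claims also apply to example oracles, since a membership query can produce a uniform example.

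\section{Conclusion}\label{sec:conc}

We have shown that a little decoherence inside an oracle makes every polynomial-size circuit learnable from quantum examples. Without the noise the problem is intractable, and with it the problem remains intractable for a learner whose interface is classical. The benefit is not monotone in the noise rate. It appears at any inverse-polynomial rate, and it is lost once a query suffers more than logarithmically many faults.

Security against superposition queries is therefore a property of an implementation as well as of a function. A weakly dephased reversible circuit can be copied, to any inverse-polynomial accuracy, by someone who knows neither its key nor its design. Classical redundancy does not prevent this, since Theorem~\ref{thm:deph} applies to the redundant circuit too. Quantum error correction does prevent it if it makes the logical fault rate negligible. Randomized masking \cite{isw} lies outside our model and may offer another defense.

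Several questions remain. For example oracles with dephasing rates between $s^{-1-o(1)}$ and $O(\log s)/s$, we have only a quasi-polynomial algorithm. We do not know whether Theorem~\ref{thm:depol} extends to all reversible implementations. Removing condition (b) from Lemma~\ref{lem} would make progress on both. The degree of our polynomial is also far too large for an experiment, although the swap tests that supply the data are simple.

\begin{thebibliography}{99}

\bibitem{css}
A.~W. Cross, G.~Smith, and J.~A. Smolin.
\newblock Quantum learning robust against noise.
\newblock {\em Phys. Rev. A}, 92:012327, 2015. arXiv:1407.5088.

\bibitem{riste}
D.~Rist\`e et~al.
\newblock Demonstration of quantum advantage in machine learning.
\newblock {\em npj Quantum Inf.}, 3:16, 2017.

\bibitem{gkz}
A.~B. Grilo, I.~Kerenidis, and T.~Zijlstra.
\newblock Learning-with-errors problem is easy with quantum samples.
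\newblock {\em Phys. Rev. A}, 99:032314, 2019.

\bibitem{cchl}
S.~Chen, J.~Cotler, H.-Y. Huang, and J.~Li.
\newblock The complexity of NISQ.
\newblock {\em Nat. Commun.}, 14:6001, 2023.

\bibitem{shen}
R.~Shen and S.~Choi.
\newblock Oracle distillation.
\newblock {\em arXiv:2609.31596}, 2026.

\bibitem{regev}
O.~Regev and L.~Schiff.
\newblock Impossibility of a quantum speed-up with a faulty oracle.
\newblock {\em ICALP}, pages 773--781, 2008.

\bibitem{cgk}
J.~Cotler, W.~Gong, and I.~Kannan.
\newblock Noisy quantum learning theory.
\newblock {\em arXiv:2512.10929}, 2025.

\bibitem{bj}
N.~Bshouty and J.~C. Jackson.
\newblock Learning DNF over the uniform distribution using a quantum example oracle.
\newblock {\em SIAM J. Comput.}, 28(3):1136--1153, 1999.

\bibitem{adgo}
S.~Arunachalam, A.~Dutt, A.~Gheorghiu, and M.~de~Oliveira.
\newblock Learning depth-3 circuits via quantum agnostic boosting.
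\newblock {\em COLT}, pages 371--426, 2026.

\bibitem{valiant}
L.~G. Valiant.
\newblock A theory of the learnable.
\newblock {\em Commun. ACM}, 27(11):1134--1142, 1984.

\bibitem{zhandry}
M.~Zhandry.
\newblock How to construct quantum random functions.
\newblock {\em FOCS}, pages 679--687, 2012.

\bibitem{ags}
S.~Arunachalam, A.~B. Grilo, and A.~Sundaram.
\newblock Quantum hardness of learning shallow classical circuits.
\newblock {\em SIAM J. Comput.}, 50(3):972--1013, 2021.

\bibitem{kocher}
P.~Kocher, J.~Jaffe, and B.~Jun.
\newblock Differential power analysis.
\newblock {\em CRYPTO}, pages 388--397, 1999.

\bibitem{brier}
E.~Brier, C.~Clavier, and F.~Olivier.
\newblock Correlation power analysis with a leakage model.
\newblock {\em CHES}, pages 16--29, 2004.

\bibitem{bdl}
D.~Boneh, R.~A. DeMillo, and R.~J. Lipton.
\newblock On the importance of checking cryptographic protocols for faults.
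\newblock {\em EUROCRYPT}, pages 37--51, 1997.

\bibitem{haug}
T.~Haug, K.~Bharti, and D.~E. Koh.
\newblock Pseudorandom unitaries are neither real nor sparse nor noise-robust.
\newblock {\em arXiv:2306.11677}, 2023.

\bibitem{angluin}
D.~Angluin, J.~Aspnes, J.~Chen, and Y.~Wu.
\newblock Learning a circuit by injecting values.
\newblock {\em J. Comput. Syst. Sci.}, 75(1):60--77, 2009.

\bibitem{boix}
E.~Boix-Adser\`a.
\newblock Towards a theory of model distillation.
\newblock {\em arXiv:2403.09053}, 2024.

\bibitem{hill}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby.
\newblock A pseudorandom generator from any one-way function.
\newblock {\em SIAM J. Comput.}, 28(4):1364--1396, 1999.

\bibitem{lss}
R.~Livni, S.~Shalev-Shwartz, and O.~Shamir.
\newblock An algorithm for training polynomial networks.
\newblock {\em arXiv:1304.7045}, 2013.

\bibitem{rivest}
R.~L. Rivest and R.~Sloan.
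\newblock Learning complicated concepts reliably and usefully.
\newblock {\em AAAI}, 1988.

\bibitem{dv}
J.~Dunagan and S.~Vempala.
\newblock Optimal outlier removal in high-dimensional spaces.
\newblock {\em J. Comput. Syst. Sci.}, 68(2):335--373, 2004.

\bibitem{book}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock {\em Understanding Machine Learning}, chapters 13--14.
\newblock Cambridge University Press, 2014.

\bibitem{swap}
H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf.
\newblock Quantum fingerprinting.
\newblock {\em Phys. Rev. Lett.}, 87:167902, 2001.

\bibitem{bennett}
C.~H. Bennett.
\newblock Logical reversibility of computation.
\newblock {\em IBM J. Res. Dev.}, 17(6):525--532, 1973.

\bibitem{vn}
J.~von Neumann.
\newblock Probabilistic logics and the synthesis of reliable organisms from unreliable components.
\newblock In {\em Automata Studies}, pages 43--98. Princeton University Press, 1956.

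\bibitem{isw}
Y.~Ishai, A.~Sahai, and D.~Wagner.
\newblock Private circuits: securing hardware against probing attacks.
\newblock {\em CRYPTO}, pages 463--481, 2003.

\end{thebibliography}

\end{document}
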